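# Optimal estimation of rough Euler and Navier–Stokes velocity fields from 3D particle tracking velocimetry data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded, periodic, incompressible velocity field in dimension $d$ is to be estimated from $N$ frames. Each frame contains the velocities of $n$ uniformly distributed particles, measured with independent errors with bounded eighth moments. The field solves the Euler or Navier–Stokes equations with unknown viscosity, bounded dissipation, and unknown forces that obey the same scaling bound as the inertial term. Its spatial increments are of order $|y|^\alpha$ in $L^p$, where $0<\alpha\le 1/3$ and $2\le p<\infty$. No smoothness in time is assumed. An explicit estimate, which averages along directions learned from the data, has mean squared error of order at most

$$n^{-2\alpha/d}+(nN)^{-2\alpha/(d+1+\alpha)}+N^{-\min\{p\alpha,\,2\alpha/(1-\alpha)\}}$$

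uniformly in the viscosity. The last term carries a factor $\log N$ if $p(1-\alpha)=2$. For $d=3$ this is the minimax rate, including the logarithm. The lower bound holds already for unforced Euler flows if $\alpha<1/5$. If $\alpha<1/3$, its first two terms hold for such flows up to an arbitrarily small loss in the exponent. Every linear estimate has worst-case error of order at least $(nN)^{-2\alpha/(d+1+2\alpha)}+N^{-2\alpha}$.

*AMS classification:* Primary 62G08; secondary 62C20, 35Q31, 76F02.

*Key words and phrases:* Intermittency, minimax rate of convergence, nonparametric regression, particle tracking velocimetry, turbulence.

# 1 Introduction

Particle tracking velocimetry measures the velocity of a fluid at the positions of tracer particles in a long sequence of frames. The experimenter wants the velocity everywhere and at all times. Kohler and Krzyżak (2010) treated this as a regression problem. They fitted a smoothing spline to each frame, averaged the fits over time with a kernel, and proved consistency. On real data, the averaging reduced the empirical risk by less than four percent in one experiment and not at all in the other. This leaves open how accurately a turbulent flow can be recovered, and how the frames should be combined.

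Turbulent flows do not fit the usual smoothness classes. As the viscosity decreases, only fractional regularity in space is expected to survive, with an exponent near $1/3$, and only in the mean (cf. Frisch (1995)). On the other hand, the behaviour in time is tied to the behaviour in space by the equations of motion.

The closest statistical results concern other situations. Yi, Balakrishnan and Mena (2026) obtain minimax rates for time-dependent gradient fields that are at least Lipschitz in space and have prescribed smoothness in time. Henneuse (2025) studies autonomous fields observed through noisy trajectories. Nickl and Titi (2024) analyze Bayesian estimates for the two-dimensional Navier–Stokes equations at fixed viscosity.

In this article we consider bounded periodic solutions of the forced Euler and Navier–Stokes equations, with bounds on one structure function, on the dissipation and on the forces. We construct an estimate which uses neither the viscosity nor the forces and solves no differential equation. In three dimensions it attains the minimax rate up to a constant factor. The rate has three terms, due to the particle density, the noise and the frame rate. Only the last depends on how intermittent the flow may be. For unforced flows our lower bound is complete when $\alpha<1/5$ and partial when $\alpha<1/3$. We also show that linear estimates cannot attain the optimal noise exponent. These include kriging, and splines combined with kernel averages in time.

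The physical reason is the sweeping effect described by Tennekes (1975). An eddy of size $h$ passes a fixed point in time $h$, but it lives for the longer time $h^{1-\alpha}$. An optimal estimate has to follow the eddy without knowing the velocity.

Several ingredients come from earlier work. The heuristic count of eddies which suggests the exponent $d+1+\alpha$ appears in Abel et al. (2000). Lemma 1 below is a variant of estimates of Constantin, E and Titi (1994), Isett (2013), and Colombo, De Rosa and Forcella (2020). Advection has been used in practice to combine frames, for example by Scarano and Moore (2012) and Schneiders and Scarano (2016). Our treatment of growing time windows is related to the method of Lepski (1990). The failure of linear estimates is analogous to the one studied by Donoho and Johnstone (1998). The lower bounds use Euler flows constructed by Gavrilov (2019), Isett and Oh (2016), and Buckmaster et al. (2019).

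# 2 Definition of the estimates

Let $d\ge2$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Functions on $\mathbb T^d$ are identified with periodic functions, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb T^d)$. The unknown field is $u:[0,1]\times\mathbb T^d\to\mathbb R^d$. With $t_k=k/N$, we observe positions $X_{i,k}$ and velocities

$$Y_{i,k}=u(t_k,X_{i,k})+\xi_{i,k}\qquad(i=1,\dots,n,\ k=1,\dots,N).$$

The estimate depends on an exponent $\alpha\in(0,1/3]$, a bound $L\ge2$ and a noise level $\sigma$. We assume $0<\sigma^2\le nN$ throughout. Put

$$h_1=\Big(\frac{\sigma^2}{n}\Big)^{\frac1{d+2\alpha}},\quad h_2=\Big(\frac{\sigma^2}{nN}\Big)^{\frac1{d+1+\alpha}},\quad h=\max\big\{n^{-1/d},\min\{h_1,h_2\}\big\}\le1. \tag{1}$$

Let $\Pi_\rho$ be the projection of $\mathbb R^d$ onto the closed ball of radius $\rho$ about the origin.

We first smooth each frame. Let $q=\lceil nh^d\rceil$. Define $\tilde u_k(x)$ as the mean of the $Y_{i,k}$ over the $q$ positions $X_{i,k}$ nearest to $x$, with ties broken by indices.

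Next we combine the frames. Let $M$ be the largest integer with $2^M\le\max\{1,Nh^{1-\alpha}/2\}$, and put

$$a_m=h^\alpha\,2^{3(M-m)/4}\qquad(m=0,\dots,M).$$

For a given $k$, set $I_0=\{k\}$ and $I_m=\{k\pm j:2^{m-1}\le j<2^m\}$ for $1\le m\le M$. The sign is plus if $k\le N/2$ and minus otherwise, so that $I_m\subseteq\{1,\dots,N\}$. Starting from $v_0=\tilde u_k(x)$, define

$$v_m=v_{m-1}+\Pi_{3a_m}\Big(\frac1{|I_m|}\sum_{l\in I_m}\tilde u_l\big(x+(t_l-t_k)v_{m-1}\big)-v_{m-1}\Big),\qquad \hat u(t_k,x)=v_M. \tag{2}$$

Each step doubles the time window and averages along the line given by the current estimate. The projection limits the error at points where the fluid accelerates strongly.

Finally we pass to times between the frames. Let $J$ be the largest integer with $2^J\le N^{\alpha/(1-\alpha)}$, and put $b_j=L2^{-j}$ and $\ell_j=2^{-j}/N$. For a field $F$ and $s\in\mathbb R$, start from $z_0=0$ and define

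$$z_j=z_{j-1}+\Pi_{3b_j}\Big(\operatorname*{ave}_{|y|\le\ell_j}F(x-sz_{j-1}+y)-z_{j-1}\Big),\qquad \mathcal T_sF(x)=z_J. \tag{3}$$

Here $\operatorname{ave}$ is the mean with respect to Lebesgue measure. For $t_{k-1}<t<t_k$ we set $\hat u(t,\cdot)=\mathcal T_{t-t_k}\hat u(t_k,\cdot)$.

# 3 Main theoretical results

Let $2\le p<\infty$. We use the following conditions, in which all bounds are required for every $t\in[0,1]$ and $y\in\mathbb R^d$.

(A1) $u\in C([0,1];L^2)$. For some $\nu\in[0,1]$, some periodic distribution $P$, an integrable vector field $f$ and an integrable matrix field $R$,

$$\partial_tu+\operatorname{div}(u\otimes u)+\nabla P=\nu\Delta u+f+\operatorname{div}R,\qquad\operatorname{div}u=0 \tag{4}$$

in the sense of distributions.

(A2) $\|u(t)\|_\infty\le L$ and $\|u(t,\cdot+y)-u(t,\cdot)\|_p\le L|y|^\alpha$.

(A3) If $\nu>0$, then $\nu\|\nabla u(t)\|_2^2\le L^2$.

(A4) $\|f(t)\|_p\le L$ and $\|R(t,\cdot+y)-R(t,\cdot)\|_{p/2}\le L|y|^{2\alpha}$.

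(A5) For each $k$, the positions $X_{1,k},\dots,X_{n,k}$ are independent and uniform on $\mathbb T^d$.

(A6) Given all positions, the errors $\xi_{i,k}$ are independent and centered, with eighth moments at most $\sigma^8$.

**Remark 1.** Condition (A3) bounds the rate of energy dissipation. The force $f$ covers bounded stirring and the Coriolis force. The stress $R$ allows stirring at all scales, with the same scaling as the inertial term. We call $u$ an *unforced Euler flow* if (4) holds with $\nu=0$, $f=0$ and $R=0$.

**Remark 2.** Positions in different frames may depend on each other, and their joint law may depend on $u$. In particular, (A5) holds for uniformly seeded particles carried by a smooth incompressible flow.

We measure the error at the frame times and at all times by

$$\|v\|_{\rm fr}^2=\frac1N\sum_{k=1}^N\|v(t_k)\|_2^2,\qquad\|v\|_{\rm all}^2=\int_0^1\|v(t)\|_2^2\,dt.$$

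The effect of the frame rate is described by

$$D_N=\begin{cases}N^{-p\alpha}&\text{if }p(1-\alpha)<2,\\ N^{-p\alpha}\log(2N)&\text{if }p(1-\alpha)=2,\\ N^{-2\alpha/(1-\alpha)}&\text{if }p(1-\alpha)>2.\end{cases}$$

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,\alpha,p$ and $L$. In particular, they do not depend on $\nu$.

**Theorem 1** *Assume (A1)–(A6). Then the estimate of Section 2 satisfies*

$$\mathbf E\|\hat u-u\|_{\rm fr}^2\le Ch^{2\alpha}\qquad\text{and}\qquad\mathbf E\|\hat u-u\|_{\rm all}^2\le C\big(n^{-2\alpha/d}+h_2^{2\alpha}+D_N\big).$$

In three dimensions neither bound can be improved.

**Theorem 2** *Let $d=3$. Every estimate $\check u$ satisfies*

$$\sup\mathbf E\|\check u-u\|_{\rm fr}^2\ge ch^{2\alpha}\qquad\text{and}\qquad\sup\mathbf E\|\check u-u\|_{\rm all}^2\ge c\big(n^{-2\alpha/3}+h_2^{2\alpha}+D_N\big),$$

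*where the suprema run over all flows and distributions of the data satisfying (A1)–(A6). The suprema may be restricted to flows with $\nu>0$, $f=0$ and smooth $u$ and $R$. If $\alpha<1/5$, they may instead be restricted to unforced Euler flows.*

For every $\alpha<1/3$, the exponents of the first two terms are unchanged when forces are excluded.

**Theorem 3** *Let $d=3$, $\alpha<1/3$ and $\eta>0$. If the suprema in Theorem 2 are restricted to unforced Euler flows, then they are at least $ch^{2\alpha+\eta}$ and $c(n^{-2\alpha/3}+h_2^{2\alpha+\eta})$, respectively. Here $c$ also depends on $\eta$.*

An estimate is called *linear* if $\check u(t,x)=\sum_{i,k}W_{i,k}(t,x)Y_{i,k}$, where the $d\times d$ matrices $W_{i,k}(t,x)$ depend on the data only through the positions. The estimate of Kohler and Krzyżak (2010) is linear if its truncation is omitted and its parameters do not depend on the measured velocities.

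**Theorem 4** *Let the positions have any fixed law satisfying (A5). Let the errors be independent $N(0,\sigma^2I)$ vectors, independent of the positions. Put $h_3=(\sigma^2/(nN))^{1/(d+1+2\alpha)}$. Then every linear estimate satisfies*

$$\sup\mathbf E\|\check u-u\|_{\rm fr}^2\ge c\min\{h_1,h_3\}^{2\alpha}\qquad\text{and}\qquad\sup\mathbf E\|\check u-u\|_{\rm all}^2\ge c\big(h_3^{2\alpha}+N^{-2\alpha}\big),$$

*where the suprema run over the smooth unforced Euler flows satisfying (A2).*

**Remark 3.** The lower bounds concern accuracy that is uniform in the viscosity. They do not exclude faster rates at a fixed $\nu>0$. For $\alpha=1/3$, our lower bounds for the noise and frame rate terms use the stress $R$, and we do not prove them for unforced flows. Boundaries, errors in the positions, correlated errors and a data-dependent choice of $\alpha,\sigma,L$ are not treated.

# 4 Application to turbulent flows

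Let $d=3$, $\alpha=1/3$ and $\sigma=1$. For $p=2$, the increment bound in (A2) is the upper bound in Kolmogorov's two-thirds law. For $p=3$, it is the corresponding bound for the four-fifths law, with absolute values of the increments. The theorems give the following orders for the worst-case mean squared error.

| Loss | Minimax rate | Lower bound for linear estimates |
|---|---|---|
| Frame times | $n^{-2/9}+\min\{n^{-2/11},(nN)^{-2/13}\}$ | $\min\{n^{-2/11},(nN)^{-1/7}\}$ |
| All times, $p=2$ | $n^{-2/9}+(nN)^{-2/13}+N^{-2/3}$ | $(nN)^{-1/7}+N^{-2/3}$ |
| All times, $p=3$ | $n^{-2/9}+(nN)^{-2/13}+N^{-1}\log(2N)$ | $(nN)^{-1/7}+N^{-2/3}$ |

A single frame yields the rate $n^{-2/11}$. Combining frames improves on it as soon as $N\gg n^{2/11}$, but no linear estimate does so unless $N\gg n^{3/11}$. This is compatible with the small gains reported by Kohler and Krzyżak (2010), although worst-case rates cannot explain a particular experiment.

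Beyond $N\asymp n^{4/9}$, further frames do not improve the rate at the frame times. The reason is that an eddy which contains no particle can stay empty forever.

# 5 Proofs

The proof of Theorem 1 rests on four lemmas. Fix a smooth probability density $\varphi$ supported in $\{|y|\le1/4\}$, and let $\varphi_r$ be the periodization of $r^{-d}\varphi(\cdot/r)$.

**Lemma 1** *Assume (A1)–(A4). Let $0<r\le1$ and $w=\varphi_r*u$. Then $\partial_tw+(w\cdot\nabla)w=g+\nu\Delta w$, where*

$$\|g(t)\|_{p/2}\le Cr^{2\alpha-1},\qquad\|u(t)-w(t)\|_p\le Cr^\alpha.$$

*If $\nu>0$, then also $\|\nu\Delta w(t)\|_2\le C\sqrt\nu/r$ and $\|u(t)-w(t)\|_2\le Cr/\sqrt\nu$.*

**Proof.** The last three bounds, and $\|\nabla w\|_p\le Cr^{\alpha-1}$, are the usual estimates for mollifiers under (A2) and (A3). Let $Q=\nabla\Delta^{-1}\operatorname{div}$. Mollifying (4) and eliminating the pressure gives

$$g=\big[(w\cdot\nabla)w-\operatorname{div}\varphi_r*(u\otimes u)\big]+Q\operatorname{div}\varphi_r*(u\otimes u)+(I-Q)\operatorname{div}\varphi_r*R+(I-Q)\varphi_r*f.$$

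Write $d_yu(x)=u(x-y)-u(x)$. Let $G$ be the periodic Green function and $H=\nabla G*\varphi_r$. Since $\operatorname{div}u=0$, and derivatives of periodic functions have mean zero, the first two terms equal

$$((w-u)\cdot\nabla)w-\int(\nabla\varphi_r(y)\cdot d_yu)\,d_yu\,dy\qquad\text{and}\qquad\sum_{i,j}\int\partial_i\partial_jH(y)\,d_yu_i\,d_yu_j\,dy.$$

The third term is an integral of $d_yR$ against the same kernels $\nabla\varphi_r$ and $\nabla^2H$. On $[-1/2,1/2]^d$ we have

$$|\nabla\varphi_r(y)|+|\nabla^2H(y)|\le C(r+|y|)^{-d-1}.$$

This follows from $|\nabla^jG(y)|\le C|y|^{2-d-j}$ for $j=1,3$, by putting the two derivatives on $\varphi_r$ if $|y|\le r$ and on $\nabla G$ otherwise.

By the inequalities of Minkowski and Hölder, the first three terms have $L^{p/2}$ norm at most

$$C\|w-u\|_p\|\nabla w\|_p+C\int(r+|y|)^{-d-1}|y|^{2\alpha}dy\le Cr^{2\alpha-1}.$$

The norm of the fourth term is at most $C$, because $Q$ is bounded on $L^p$. □

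The field $w$ is smooth in $x$, Lipschitz in $t$ and divergence-free. Hence its flow preserves Lebesgue measure. Its trajectories satisfy $\gamma'(t)=w(t,\gamma(t))$ and, for almost every $t$,

$$\gamma''(t)=(g+\nu\Delta w)(t,\gamma(t)). \tag{5}$$

The next lemma applies to both recursions (2) and (3).

**Lemma 2** *Let $\rho_0,\dots,\rho_J>0$ satisfy $2^{3/4}\le\rho_{j-1}/\rho_j\le2$, and let $z_j=z_{j-1}+\Pi_{3\rho_j}(A_j-z_{j-1})$ for vectors $A_1,\dots,A_J$. Let $z\in\mathbb R^d$ and $\mathcal B\subseteq\{1,\dots,J\}$. Assume that, for $j\notin\mathcal B$,*

$$|z_{j-1}-z|\le\rho_{j-1}\quad\text{implies}\quad|A_j-z|\le\rho_j.$$

*If $|z_0-z|\le\rho_0$, then $|z_J-z|\le10\max_{j\in\mathcal B\cup\{J\}}\rho_j$. Otherwise $|z_J-z|\le10|z_0-z|$.*

**Proof.** If $j\notin\mathcal B$ and $|z_{j-1}-z|\le\rho_{j-1}$, then $|A_j-z_{j-1}|\le3\rho_j$. So $z_j=A_j$ and $|z_j-z|\le\rho_j$. In the first case this argument continues up to the smallest element $j$ of $\mathcal B$, if there is one. Then

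$$|z_J-z|\le\rho_{j-1}+3\sum_{i\ge j}\rho_i\le2\rho_j+8\rho_j.$$

In the second case use $|z_J-z_0|\le8\rho_0$. □

The third lemma bounds the bias within a frame. Let $\bar u_k$ be defined like $\tilde u_k$, with all errors set to zero.

**Lemma 3** *Assume (A2) and (A5), and let $w$ be a deterministic field with $\|u(t_k)-w(t_k)\|_2\le Ch^\alpha$. There is a random function $B_k\ge0$ with $\mathbf E\|B_k\|_2^2\le Ch^{2\alpha}$ and*

$$|\bar u_k(z)-w(t_k,y)|\le B_k(y)\qquad\text{whenever }|z-y|\le2h.$$

**Proof.** Distances are taken on the torus. Let $\varrho_i(y)$ be the distance from $y$ to its $q$-th nearest neighbor among the positions of frame $k$ other than $X_{i,k}$. Put $\varrho_i=\infty$ if $q=n$. If $X_{i,k}$ is used in $\bar u_k(z)$ and $|z-y|\le2h$, then $|X_{i,k}-y|\le\varrho_i(y)+4h$. By Jensen's inequality we may therefore take

$$B_k(y)^2=\frac1q\sum_{i=1}^nI_{\{|X_{i,k}-y|\le\varrho_i(y)+4h\}}\,|u(t_k,X_{i,k})-w(t_k,y)|^2.$$

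For $s\le\sqrt d/2$, a ball of radius $s$ has volume $v\ge cs^d$. The exponential Markov inequality for the binomial distribution gives

$$\mathbf P\{\varrho_i(y)\ge s\}\le e^{q-1}(1-v/2)^{n-1}\le e^{q-nv/2}.$$

Since $q\le2nh^d$ and $nh^d\ge1$, this probability is at most $\exp(2-c(s/h)^d)$. Because $\varrho_i$ is independent of $X_{i,k}$,

$$\mathbf E\|B_k\|_2^2\le\frac nq\int e^{2-c(|z|/h-4)_+^d}\,\|u(t_k,\cdot+z)-w(t_k,\cdot)\|_2^2\,dz.$$

The squared norm is at most $C(h+|z|)^{2\alpha}$, and $n/q\le h^{-d}$. The assertion follows. □

The fourth lemma is deterministic. It shows that (3) carries any approximation of the flow across one gap between frames. Put $\theta_j=(2^j\ell_j^\alpha)^p$. The definition of $J$ gives $2^{-p}\le\theta_J\le1$ and

$$\sum_{j=0}^J4^{-j}\theta_j=N^{-p\alpha}\sum_{j=0}^J2^{j(p(1-\alpha)-2)}\asymp D_N. \tag{6}$$

**Lemma 4** *Assume (A1)–(A4). For $s,t\in[0,1]$ with $|t-s|\le1/N$ and $F\in L^2$,*

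$$\|\mathcal T_{t-s}F-u(t)\|_2^2\le C\big(\|F-u(s)\|_2^2+D_N\big).$$

**Proof.** Put $\delta=1/N$ and $r_j=\max\{\ell_j,\sqrt{\nu\delta}\}$. Let $w_j,g_j$ be given by Lemma 1 with $r=r_j$. Let $\gamma_j$ be the trajectory of $w_j$ with $\gamma_j(t)=x$, and set $y_j=\gamma_j(s)$. The map $x\mapsto y_j$ preserves measure.

Denote by $\Gamma_j'$ and $\Gamma_j''$ the integrals of $|g_j|$ and $|\nu\Delta w_j|$ along $\gamma_j$ between the times $s$ and $t$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and put

$$O_j(y)=\operatorname*{ave}_{|y'|\le4L\ell_j}|u(s,y+y')-w_j(s,y)|,$$

$$\Psi_j(x)=|u-w_j|(t,x)+\Gamma_j'+\Gamma_j''+(4L)^dO_j(y_j)+(4L)^d\mathcal M(F-u(s))(y_j).$$

Suppose that $\Psi_j(x)\le b_j$ and $|z_{j-1}-u(t,x)|\le2b_j$. By (5), the point $x-(t-s)z_{j-1}$ is within $3b_j\delta=3L\ell_j$ of $y_j$. So the ball used in (3) lies in the ball of radius $4L\ell_j$ about $y_j$. Also $|w_j(s,y_j)-w_j(t,x)|\le\Gamma_j'+\Gamma_j''$. Therefore the mean in (3) differs from $u(t,x)$ by at most $\Psi_j(x)\le b_j$.

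Since $|z_0-u(t,x)|\le b_0$ almost everywhere, Lemma 2 yields

$$\|\mathcal T_{t-s}F-u(t)\|_2^2\le100\,b_J^2+100\sum_{j=1}^Jb_j^2\,|\{\Psi_j>b_j\}|. \tag{7}$$

If $\Psi_j>b_j$, then one of its five terms exceeds $b_j/5$. We bound their contributions to (7) separately, using the elementary inequality

$$\sum_jb_j^2\,|\{|V|>cb_j\}|\le C\|V\|_2^2\qquad(V\in L^2). \tag{8}$$

By (8) and the maximal theorem, the last term of $\Psi_j$ contributes at most $C\|F-u(s)\|_2^2$. Next, Lemma 1 gives

$$\|\Gamma_j'\|_{p/2}\le C\delta\ell_j^{2\alpha-1}=C2^j\ell_j^{2\alpha}.$$

Hence $|\{\Gamma_j'>b_j/5\}|\le C\theta_j$, and by (6) these terms contribute at most $CD_N$.

For the other three terms, consider first the indices with $\ell_j\ge\sqrt{\nu\delta}$. Here $u-w_j$ and $O_j$ have $L^p$ norm at most $C\ell_j^\alpha$, which again gives sets of measure at most $C\theta_j$. By Chebyshev's inequality, the terms $\Gamma_j''$ contribute at most

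$$C\sum_j\|\Gamma_j''\|_2^2\le C\sum_{j:\,\ell_j\ge\sqrt{\nu\delta}}\delta^2\nu/\ell_j^2\le C\delta.$$

For the indices with $\ell_j<\sqrt{\nu\delta}$, the field $w_j$ does not depend on $j$. The functions $u-w_j$ and $\Gamma_j''$ have $L^2$ norm at most $C\sqrt\delta$, so they contribute at most $C\delta$ by (8). Moreover, (A3) gives $O_j\le|u-w_j|(s,\cdot)+O_j'$ with $\|O_j'\|_2\le C\ell_j/\sqrt\nu$. The squares of these norms sum to at most $C\delta$. So the $O_j$ also contribute at most $C\delta$.

Finally, $b_J^2+\delta\le CN^{-2\alpha/(1-\alpha)}\le CD_N$, because $\alpha\le1/3$. □

**Proof of Theorem 1.** Apply Lemma 1 with $r=\max\{h,h^\alpha\sqrt\nu\}$. Since $\alpha\le1/3$,

$$\|u(t)-w(t)\|_2\le Ch^\alpha,\qquad\|(g+\nu\Delta w)(t)\|_1\le C(h^{2\alpha-1}+h^{-\alpha})\le Ch^{2\alpha-1}. \tag{9}$$

*In the first step* we bound the error at a point $(t_k,x)$. Let $\gamma$ be the trajectory of $w$ with $\gamma(t_k)=x$. With $B_l$ from Lemma 3, put

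$$\Gamma_m=\int_0^1 I_{\{|t-t_k|\le2^m/N\}}|\gamma''(t)|\,dt,\qquad B^*=\max_{0\le m\le M}\frac1{|I_m|}\sum_{l\in I_m}B_l(\gamma(t_l)).$$

Let $A_m$ be the mean over $I_m$ in (2), with $A_0=v_0$. Let $\zeta_m$ be the mean of the $q|I_m|$ errors which enter $A_m$.

Suppose that $m\ge1$, that $\Gamma_m+B^*+|\zeta_m|\le a_m$, and that $|v_{m-1}-w(t_k,x)|\le a_{m-1}$. Then for $l\in I_m$,

$$|x+(t_l-t_k)v_{m-1}-\gamma(t_l)|\le\frac{2^m}N(a_{m-1}+\Gamma_m)\le\frac32\,h\,2^{(m-M)/4}\le2h.$$

Also $|w(t_l,\gamma(t_l))-w(t_k,x)|\le\Gamma_m$. Lemma 3 therefore gives

$$|A_m-w(t_k,x)|\le\Gamma_m+B^*+|\zeta_m|\le a_m.$$

Thus Lemma 2 applies with $\mathcal B=\{m\ge1:\Gamma_m+B^*+|\zeta_m|>a_m\}$. For $m\in\mathcal B$, one of the three terms exceeds $a_m/3$, so

$$a_m^2\le C\big(a_m\Gamma_m+(B^*)^2+a_m^{-6}|\zeta_m|^8\big).$$

The initial error is at most $B^*+|\zeta_0|$. If it exceeds $a_0$, then its square is at most $C((B^*)^2+a_0^{-6}|\zeta_0|^8)$. In all cases,

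$$|\hat u(t_k,x)-w(t_k,x)|^2\le C\Big(h^{2\alpha}+(B^*)^2+\sum_{m=1}^Ma_m\Gamma_m+\sum_{m=0}^Ma_m^{-6}|\zeta_m|^8\Big). \tag{10}$$

*In the second step* we bound the acceleration term. By (5), (9) and preservation of measure,

$$\int\Gamma_m\,dx\le C\,\frac{2^m}N\,h^{2\alpha-1}\le Ch^\alpha2^{m-M}\qquad(1\le m\le M).$$

Hence $\sum_ma_m\int\Gamma_m\,dx\le Ch^{2\alpha}\sum_m2^{(m-M)/4}\le Ch^{2\alpha}$.

*In the third step* we bound the noise term. By (1),

$$q2^M\ge\tfrac14\,nh^d\max\{1,Nh^{1-\alpha}\}\ge\tfrac14\,\sigma^2h^{-2\alpha}.$$

The blocks $I_m$ are disjoint. Condition on all positions and on the errors in the blocks $I_0,\dots,I_{m-1}$. Then $\zeta_m$ is a mean of $q|I_m|\ge q2^{m-1}$ independent centered vectors with fixed indices. The Marcinkiewicz–Zygmund inequality gives

$$\mathbf E|\zeta_m|^8\le C\sigma^8(q2^m)^{-4}\le Ch^{8\alpha}2^{4(M-m)}.$$

Consequently $\sum_ma_m^{-6}\mathbf E|\zeta_m|^8\le Ch^{2\alpha}\sum_m2^{(m-M)/2}\le Ch^{2\alpha}$.

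*In the fourth step* we bound $B^*=B^*(k,x)$. Let $\Phi_t$ be the flow of $w$ started at time $0$. For fixed $z$, the number $B^*(k,\Phi_{t_k}(z))$ is at most twice the uncentered maximal function at $k$ of the sequence $l\mapsto B_l(\Phi_{t_l}(z))$. We apply the maximal theorem in $\ell^2$, integrate over $z$, and use preservation of measure. This gives

$$\frac1N\sum_{k=1}^N\mathbf E\int B^*(k,x)^2dx\le\frac CN\sum_{l=1}^N\mathbf E\|B_l\|_2^2\le Ch^{2\alpha}.$$

Together with (9) and (10), this proves the first assertion. The second follows from the first, Lemma 4, and $h\le\max\{n^{-1/d},h_2\}$. □

For the lower bounds we need a standard reduction to testing. Below, $\|\cdot\|_*$ is either $\|\cdot\|_{\rm fr}$ or $\|\cdot\|_{\rm all}$. In the proofs of Theorems 2 and 3, unless stated otherwise, all positions are independent. The errors are independent of them and Gaussian with covariance $c\sigma^2I$, where $c$ is chosen so that (A6) holds.

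**Lemma 5** *Let $Z\ge8$, and let $u^\omega$ $(\omega\in\{0,1\}^Z)$ be fields with $|u^\omega|\le Ca$. Assume that $\|u^\omega-u^{\omega'}\|_*\ge ca$ whenever $\omega$ and $\omega'$ differ in at least $Z/8$ places. There is $c'>0$, depending only on $c$ and $C$, such that*

$$nNa^2\le c'\sigma^2Z \tag{11}$$

*implies $\max_\omega\mathbf E\|\check u-u^\omega\|_*^2\ge c'a^2$ for every estimate $\check u$.*

**Proof.** By the Varshamov–Gilbert lemma, there are more than $2^{Z/8}$ vectors $\omega$ with pairwise Hamming distances at least $Z/8$. The Kullback–Leibler divergences between the corresponding distributions are at most a constant times $nNa^2/\sigma^2$. Now apply Fano's method (Tsybakov (2009), Lemma 2.9 and Theorem 2.5). □

We use Lemma 5 with one binary choice for each of $K^3$ cubes and each of several times $s_j$. Given $\tau\in(0,1]$, put

- $s_0=t_1$, $\Theta=\lceil N\tau\rceil/N$ and $h_*=\min\{h_1,h_2\}$ for the loss $\|\cdot\|_{\rm fr}$;
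- $s_0=0$, $\Theta=\tau$ and $h_*=h_2$ for the loss $\|\cdot\|_{\rm all}$.

Let $s_j=s_0+j\Theta$ for $0\le j<\lfloor1/\Theta\rfloor$, and let $Z=K^3\lfloor1/\Theta\rfloor$. In the two cases, respectively,

$$Z\ge cK^3\min\{N,1/\tau\}\qquad\text{and}\qquad Z\ge cK^3/\tau. \tag{12}$$

For $0<\kappa<1$, the interval $[s_j,s_j+\kappa\tau]$ has weight at least $\kappa\Theta/2$ in the time average which defines the loss. In the first case this holds because it contains $\lfloor\kappa N\tau\rfloor+1$ frames.

**Proof of Theorem 2.** *In the first step* we describe the building blocks. An *eddy* is a nonzero solution $U$ of (4) on $\mathbb R\times\mathbb R^3$, with $\nu=0$, $f=0$ and a stress $S$, such that velocity, pressure and stress have compact support in $(0,1)\times(0,1)^3$. We use two kinds.

1. Take a smooth antisymmetric matrix field $A$ with such a support and $\operatorname{div}A\ne0$. Put $U=\operatorname{div}A$, $S=\partial_tA+U\otimes U$ and $\beta=1$.
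2. For every $\beta<1/5$, there is a nonzero weak solution $U\in C^\beta(\mathbb R\times\mathbb R^3)$ of the unforced Euler equations with compactly supported velocity and pressure (Isett and Oh (2016)). After rescaling, this is an eddy with $S=0$. We use it when $\alpha<\beta<1/5$.

A *copy* of amplitude $a$ and size $\ell$ is a translate of $aU(at/\ell,x/\ell)$. Its stress is the same translate of $a^2S(at/\ell,x/\ell)$, and it lives for the time $\ell/a$. Sums of copies in disjoint space-time boxes again solve (4).

Suppose that, at some time, copies of amplitude $a$ and size $\ell$ occupy disjoint cubes of total volume at most $\theta$. Then their sum $v$ and its stress $R$ satisfy

$$\|d_yv\|_p\le Ca\,\theta^{1/p}\min\{1,|y|/\ell\}^\beta,\qquad\|d_yR\|_{p/2}\le Ca^2\theta^{2/p}\min\{1,|y|/\ell\}. \tag{13}$$

Below, $c_1$ is a sufficiently small constant with $1/c_1\in\mathbb N$. It ensures that (A2) and (A4) hold with $L/2$ in place of $L$.

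*In the second step* we show that both risks are at least $cn^{-2\alpha/3}$. By Gavrilov (2019), there is a nonzero smooth steady Euler flow $V$ on $\mathbb R^3$ with compact support. After rescaling, $V$ and its pressure are supported in $(0,1)^3$. Put $K=\lceil(2n)^{1/3}\rceil$ and

$$u(x)=c_1K^{-\alpha}\sum_{z\in\{0,\dots,K-1\}^3}\pm V(Kx-z),$$

with independent random signs. Seed $n$ particles independently and uniformly, and let them move with the flow. Then (A5) holds, and no particle leaves its cube.

Each cube is empty with probability at least $1-n/K^3\ge1/2$. On this event the data are independent of the sign of that cube. Summing over the cubes shows that the average risk is at least $cK^{-2\alpha}$.

*In the third step* we show that the risk is at least $ch_*^{2\alpha}$. Put

$$K=\lceil c_2/h_*\rceil,\qquad a=c_1K^{-\alpha},\qquad\tau=1/(aK).$$

For a large constant $c_2$ we have $\tau\le1$ and $Z\ge8$. Choose $s,\kappa\in(0,1)$ such that $\|U(t)\|_2\ge c$ for $s\le t\le s+\kappa$.

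For each cube of side $1/K$ and each $j$, take the copy of amplitude $a$ in this cube which is born at time $s_j-s\tau$. These $Z$ copies have disjoint supports. Let $u^\omega$ be the sum of those selected by $\omega\in\{0,1\}^Z$. By (13), it satisfies (A1)–(A4).

Each copy has squared norm $\|\cdot\|_*^2$ at least $ca^2K^{-3}\Theta\ge ca^2/Z$. This gives the separation required in Lemma 5. By (12), condition (11) follows from

$$K^{3+2\alpha}\ge Cn/\sigma^2\qquad\text{and}\qquad K^{4+\alpha}\ge CnN/\sigma^2,$$

and only the second inequality is needed for $\|\cdot\|_{\rm all}$. The required inequalities hold for large $c_2$. Hence the risk is at least $ca^2\ge ch_*^{2\alpha}$.

*In the fourth step* we show that the risk for $\|\cdot\|_{\rm all}$ is at least $cD_N$. Use the levels $j=0,\dots,J$ if $p(1-\alpha)\le2$, and only the level $j=J$ otherwise. At level $j$ take

$$\big\lfloor\theta_j/(2c_1^3\ell_j^3)\big\rfloor\quad\text{cubes of side }c_1\ell_j.$$

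This number is positive. Indeed, $\theta_j\ge\ell_j^{\alpha p}\ge\ell_j^3$ in the first case, and $\theta_J\ge2^{-p}$ in the second. So the cubes of level $j$ have total volume between $\theta_j/4$ and $\theta_j/2$. Since $\sum_j\theta_j\le2$, all cubes can be placed disjointly in the dyadic refinements of the grid of mesh $c_1/N$, starting with the largest.

In every interval $(t_{k-1},t_k)$, put into each cube of level $j$ a copy of amplitude $c_12^{-j}$. Its lifetime is exactly $1/N$. Let $u$ be the sum of all copies. By (13) and $\beta>\alpha$,

$$\|d_yu\|_p\le Cc_1\sum_j\ell_j^\alpha\min\{1,|y|/(c_1\ell_j)\}^\beta\le Cc_1^{1-\alpha}|y|^\alpha.$$

In the same way, $\|d_yR\|_{p/2}\le Cc_1^{2-2\alpha}|y|^{2\alpha}$. Also $|u|\le Cc_1$, so (A1)–(A4) hold.

The flow $u$ vanishes at all frame times, and therefore produces the same data as the zero flow. By (6) and $\theta_J\ge2^{-p}$,

$$\|u\|_{\rm all}^2\ge c\sum_j4^{-j}\theta_j\ge cD_N.$$

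For one of these two flows, the risk is at least $\|u\|_{\rm all}^2/4$.

*In the fifth step* we check the restrictions. With eddies of the second kind, all flows above are unforced Euler flows. With eddies of the first kind, we have used finitely many smooth pairs $(u,R)$. Replacing $R$ by $R-\nu\nabla u$ turns them into solutions with viscosity $\nu$. Conditions (A3) and (A4) then hold for all sufficiently small $\nu>0$. □

**Proof of Theorem 3.** The second step above uses unforced flows. It remains to prove the lower bound $ch_*^{2\alpha+\eta}$.

We use Proposition 2.1 of Buckmaster et al. (2019) with a constant energy $E>0$. In this case it states the following, with a universal constant $M_0$. Let $0<\beta<1/3$ and $1<\mu<(1-\beta)/(2\beta)$. Let $\epsilon>0$ be sufficiently small in terms of $\beta,\mu$, and let $A$ be sufficiently large in terms of $\beta,\mu,\epsilon$. Put $\lambda_i=2\pi\lceil A^{\mu^i}\rceil$. Let $(v_i,R_i)$ be a smooth solution of (4) on $[0,1]\times\mathbb T^3$ with $\nu=0$, $f=0$ and symmetric trace-free stress. Suppose that, at all times,

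$$\begin{gathered}\|R_i\|_\infty\le\lambda_{i+1}^{-2\beta}\lambda_i^{-3\epsilon},\qquad\|v_i\|_{C^1}\le M_0\lambda_i^{1-\beta},\qquad\|v_i\|_\infty\le1-\lambda_i^{-\beta},\\ \lambda_{i+1}^{-2\beta}\lambda_i^{-\epsilon}\le E-\|v_i\|_2^2\le\lambda_{i+1}^{-2\beta}.\end{gathered} \tag{14}$$

Then there is such a solution satisfying (14) for $i+1$, with

$$\|v_{i+1}-v_i\|_\infty+\lambda_{i+1}^{-1}\|v_{i+1}-v_i\|_{C^1}\le M_0\lambda_{i+1}^{-\beta}. \tag{15}$$

We now construct many starting points for this iteration. Let $V$ be a Gavrilov flow with very small support. Choose a short vector $y_0$ such that $V$ and $V(\cdot-y_0)$ have disjoint supports. Their difference is a steady Euler flow, and

$$V-V(\cdot-y_0)=\operatorname{div}(H\otimes y_0+y_0\otimes H),\qquad H=\int_0^1V(\cdot-sy_0)\,ds.$$

Taking two translates, we obtain steady Euler flows $G_0,G_1$ with disjoint supports and equal energy. Each is the divergence of a smooth symmetric matrix field supported in $(0,1)^3$.

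Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi=1$ on $[-1/4,1/4]$ and $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. Fix a small $\eta'>0$. Choose $\beta\in(\alpha,1/3)$, $\mu$ and $\epsilon$ as above, with $\beta\le\alpha+\eta'$ and $2\mu\beta-\beta+4\epsilon\le\alpha+\eta'$. Put

$$K=\lceil c_2h_*^{-1-\eta'}\rceil,\qquad a=K^{-\beta},\qquad\tau=K^{2\mu\beta-\beta+4\epsilon-1},$$

$$v^\omega(t,x)=a\sum_{j\in\mathbb Z}\sum_z(-1)^{\omega_{j,z}}\,\chi\Big(\frac{t-s_0}\Theta-j\Big)\,G_{j\bmod2}(Kx-z).$$

Here $\omega_{j,z}\in\{0,1\}$ is free for $0\le j<\lfloor1/\Theta\rfloor$ and zero otherwise.

The summands have disjoint supports. Thus $v^\omega$ has constant energy, and $\operatorname{div}(v^\omega\otimes v^\omega)$ is a gradient. The time derivative is the divergence of a symmetric stress of size at most

$$Ca/(K\Theta)\le CK^{-2\mu\beta-4\epsilon}.$$

Its trace can be absorbed into the pressure. Take $A=c_3K$ with a large constant $c_3$, and $E=\|v^\omega\|_2^2+\lambda_1^{-2\beta}$. Then (14) holds for $i=0$ once $c_2$ is large.

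By (14) and (15), the iteration converges uniformly to an unforced Euler flow $u^\omega$. By summation and interpolation,

$$\|u^\omega-v^\omega\|_\infty\le CK^{-\mu\beta},\qquad\sup_t\|u^\omega(t)\|_{C^\alpha}\le CK^{\alpha-\beta}.$$

For large $c_2$, the second bound gives (A2), and the first is an arbitrarily small multiple of $a$. Changing one sign changes $v^\omega$ by at least $ca^2/Z$ in squared norm. So the $u^\omega$ satisfy the assumptions of Lemma 5.

By (12), condition (11) follows from $K^{3+2\alpha}\ge Cn/\sigma^2$ and $K^{4+\alpha-\eta'}\ge CnN/\sigma^2$. Again only the second is needed for $\|\cdot\|_{\rm all}$, and the required inequalities hold for large $c_2$. The risk is therefore at least

$$cK^{-2\beta}\ge ch_*^{2(\alpha+\eta')(1+\eta')}.$$

For small $\eta'$ this is at least $ch_*^{2\alpha+\eta}$. □

**Proof of Theorem 4.** Put $K=\lceil1/\min\{h_1,h_3\}\rceil$, $a=c_1K^{-\alpha}$ and

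$$\Lambda=\{K+1,\dots,2K\}^d\times\{1,\dots,\min\{K,N\}\}.$$

For $(\kappa,\omega)\in\Lambda$, choose a unit vector $e_\kappa\perp\kappa$ and set

$$\psi(t,x)=e_\kappa e^{2\pi\mathrm i(\kappa\cdot x-\omega t)},\qquad V=\omega\kappa/|\kappa|^2.$$

The four fields $V\pm a\operatorname{Re}\psi$ and $V\pm a\operatorname{Im}\psi$ are shear waves carried by a uniform flow with $|V|\le1$. They solve the unforced Euler equations with constant pressure, and they satisfy (A2) for small $c_1$.

Fix $(t,x)$ and condition on the positions. Put $S=\sum_{i,k}|W_{i,k}|^2$, with the Frobenius norm. Averaged over the four fields, the mean squared error at $(t,x)$ is at least

$$\sigma^2S+\frac{a^2}2\Big|\sum_{i,k}W_{i,k}\psi(t_k,X_{i,k})-\psi(t,x)\Big|^2. \tag{16}$$

Take the component of the last vector along the unit vector $\psi(t,x)$, average over $\Lambda$, and use Jensen's inequality. The average of (16) is then at least

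$$\sigma^2S+\frac{a^2}2\Big|\sum_{i,k}\operatorname{tr}(W_{i,k}H_{i,k})-1\Big|^2, \tag{17}$$

where

$$H_{i,k}=\frac1{|\Lambda|}\sum_{(\kappa,\omega)\in\Lambda}e_\kappa e_\kappa^T\,e^{2\pi\mathrm i(\kappa\cdot(X_{i,k}-x)-\omega(t_k-t))}.$$

The positions are uniform and the values of $\omega$ are distinct modulo $N$. By orthogonality, $\Xi=\sum_{i,k}|H_{i,k}|^2$ has expectation $nN/|\Lambda|$. So $\Xi\le2nN/|\Lambda|$ with probability at least $1/2$.

On this event there are two cases. If $S\Xi\le1/4$, the second term of (17) is at least $a^2/8$ by the Cauchy–Schwarz inequality. Otherwise $S\ge|\Lambda|/(8nN)$. Hence the average risk at every point $(t,x)$ is at least

$$\frac1{16}\min\Big\{a^2,\ \frac{\sigma^2K^d\min\{K,N\}}{nN}\Big\}\ge cK^{-2\alpha}.$$

This gives the lower bound $c\min\{h_1,h_3\}^{2\alpha}$ for both losses.

Next take $\kappa=(N,0,\dots,0)$, $a=c_1N^{-\alpha}$ and $\omega\in\{0,N\}$. The two waves $\psi_0$ and $\psi_N$ agree at all frame times, while $\|\psi_0-\psi_N\|_{\rm all}^2=2$. By (16), the average risk for $\|\cdot\|_{\rm all}$ over the corresponding eight fields is at least $a^2/4=cN^{-2\alpha}$.

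Finally, $h_3$ is a weighted geometric mean of $h_1$ and $1/N$. So $h_3>h_1$ implies $h_3\le1/N$, and the two lower bounds together give the second assertion. □

## References

[1] Abel, M., Biferale, L., Cencini, M., Falcioni, M., Vergni, D. and Vulpiani, A. (2000). Exit-times and ε-entropy for dynamical systems, stochastic processes, and turbulence. *Physica D* **147**, 12–35.

[2] Buckmaster, T., De Lellis, C., Székelyhidi, L. and Vicol, V. (2019). Onsager's conjecture for admissible weak solutions. *Communications on Pure and Applied Mathematics* **72**, 229–274.

[3] Colombo, M., De Rosa, L. and Forcella, L. (2020). Regularity results for rough solutions of the incompressible Euler equations via interpolation methods. *Nonlinearity* **33**, 4818–4836.

[4] Constantin, P., E, W. and Titi, E. S. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Communications in Mathematical Physics* **165**, 207–209.

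[5] Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics* **26**, 879–921.

[6] Frisch, U. (1995). *Turbulence: The Legacy of A. N. Kolmogorov.* Cambridge University Press, Cambridge.

[7] Gavrilov, A. V. (2019). A steady Euler flow with compact support. *Geometric and Functional Analysis* **29**, 190–197.

[8] Henneuse, H. (2025). On vector field reconstruction from noisy ODE in high ambient dimension. arXiv:2503.08355.

[9] Isett, P. (2013). Regularity in time along the coarse scale flow for the incompressible Euler equations. arXiv:1307.0565.

[10] Isett, P. and Oh, S.-J. (2016). On nonperiodic Euler flows with Hölder regularity. *Archive for Rational Mechanics and Analysis* **221**, 725–804.

[11] Kohler, M. and Krzyżak, A. (2010). Nonparametric estimation of non-stationary velocity fields from 3D particle tracking velocimetry data. Manuscript dated December 3, 2010.

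[12] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications* **35**, 454–466.

[13] Nickl, R. and Titi, E. S. (2024). On posterior consistency of data assimilation with Gaussian process priors: the 2D Navier–Stokes equations. *Annals of Statistics* **52**, 1825–1844.

[14] Scarano, F. and Moore, P. (2012). An advection-based model to increase the temporal resolution of PIV time series. *Experiments in Fluids* **52**, 919–933.

[15] Schneiders, J. F. G. and Scarano, F. (2016). Dense velocity reconstruction from tomographic PTV with material derivatives. *Experiments in Fluids* **57**, 139.

[16] Tennekes, H. (1975). Eulerian and Lagrangian time microscales in isotropic turbulence. *Journal of Fluid Mechanics* **67**, 561–567.

[17] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

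[18] Yi, S., Balakrishnan, S. and Mena, G. (2026). Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014.
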